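# A Short Proof for the Feature Selection Path in Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularization path for $L_1$ feature weighting in kernel ridge regression is revisited. Li and Sminchisescu (2010) showed that a unique path of stationary points leaves the origin and continues until the gradient of the loss vanishes. We give a shorter proof. After an explicit change of variables, the whole path, corners included, is half an orbit of one differential equation. The other half is an unbounded ray, so the orbit cannot close up. The argument needs only the implicit function theorem and existence and uniqueness for ODEs. We also make explicit two assumptions used in the original proof, and show by counterexamples that neither can simply be dropped.

## 1 Introduction

A kernel method can select features by giving each one a weight inside the kernel and bounding the $L_1$ norm of the weights. As the bound varies, the solutions trace a regularization path. For the LASSO, this path was described by Osborne et al. (2000) and Efron et al. (2004). Bringmann et al. (2016) treated the case where several features enter or leave at once.

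Feature weighting, however, is non-convex, and a path might stop, branch or loop. Kojima and Hirabayashi (1984) studied general one-parameter programs through piecewise differentiable maps. Bieker et al. (2020) and Gebken et al. (2021) analyzed the local structure of non-convex regularization paths. The global result for kernels is Theorem 2 of Li and Sminchisescu (2010), henceforth LS, and we know of no other proof of it. LS treat the origin and the exit of a feature in separate lemmas. They then add slack variables, round off the corners with an approximation theorem, apply the classification of 1-manifolds, and project back.

Can the corners be handled exactly, and all at once? We show that they can, by parametrizing the graph of the sign function so that it pauses at its two corners. The start of the path, entries and exits then become ordinary points of one smooth curve, and the approximation, the classification theorem and the event lemmas are no longer needed.

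The ingredients are classical. The substitution is a two-sided version of a device of Zangwill and Garcia (1981), also used for Nash equilibria by Herings and Peeters (2001). The vector field of signed minors is standard in continuation methods (Garcia & Gould, 1978). Starting from a ray is familiar from complementary pivoting (Lemke, 1965). Our contribution is to combine them into a short proof of the theorem.

The statement in LS needs two qualifications. Uniqueness uses a rank condition at events, which appears in their proof but does not follow from their hypotheses. Convergence at infinity uses a bound on the kernel coefficients, which does not follow either. We state both, and we also prove existence under the printed hypotheses alone.

Sec. 2 sets up the problem and proves the theorem. Sec. 3 describes how the orbit passes through events. Sec. 4 gives the two counterexamples, and Sec. 5 concludes.

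## 2 The Regularization Path

There are $n$ examples and $d$ features. The response $y\ne0$ is centered, $H=I-\frac1n\mathbf 1\mathbf 1^T$, and $C>0$ is fixed. As in LS, the kernel matrix $K(\beta)$ is positive definite and $C^3$ in $\beta\in\mathbb R^d$. We write $K_i=\partial K/\partial\beta_i$.

### 2.1 Stationary Points in Kernel Ridge Regression

The problem is

$$\min_{\alpha,\beta,\alpha_0}\|y-K(\beta)\alpha-\alpha_0\mathbf 1\|^2\quad\text{s.t.}\quad\alpha^TK(\beta)\alpha\le C,\quad\|\beta\|_1\le D.\tag{1}$$

Let $L$ be the loss plus $\lambda(\alpha^TK\alpha-C)$. For $\lambda>0$, stationarity in $(\alpha,\alpha_0,\lambda)$ says that the residual is $\lambda\alpha$ and that

$$(HK+\lambda I)\alpha=y,\qquad\alpha^TK\alpha=C.\tag{2}$$

Then $\partial L/\partial\beta_i=-\lambda g_i$, where $g_i=\alpha^TK_i\alpha$. The remaining KKT condition, at level $D=\|\beta\|_1$, is

$$g_i=\operatorname{sign}(\beta_i)\,\|g\|_\infty\quad\text{whenever }\beta_i\ne0.\tag{3}$$

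We first eliminate $\alpha$ and $\lambda$. Equation (2) forces $\alpha\in\mathbf 1^\perp$, where $HK$ acts as a symmetric operator with eigenvalues $\mu_j>0$. In an orthonormal eigenbasis,

$$\alpha_j=\frac{y_j}{\mu_j+\lambda},\qquad\alpha^TK\alpha=\varphi(\beta,\lambda):=\sum_j\frac{\mu_jy_j^2}{(\mu_j+\lambda)^2}.\tag{4}$$

For $\lambda\ge0$ we have $\partial\varphi/\partial\lambda<0$, and $\varphi\to0$ as $\lambda\to\infty$. Let $\lambda(\beta)$ be the least $\lambda\ge0$ with $\varphi\le C$. It is continuous, and by the implicit function theorem it is $C^3$ on the open set $\Omega=\{\lambda>0\}$. So $\alpha$, $g$ and

$$\eta=\max_i|\partial L/\partial\beta_i|=\lambda\|g\|_\infty$$

are continuous functions of $\beta$, and $g$ is $C^2$ on $\Omega$. Put

$$W=\{\eta>0\}=\{\beta\in\Omega:g\ne0\},\qquad Z=\{\beta\in W:\text{(3) holds}\}.$$

Since (3) is equivalent to $\beta^Tg=\|\beta\|_1\|g\|_\infty$, the set $Z$ is closed in $W$. If $\eta(0)=0$ there is nothing to prove, so we assume $0\in Z$.

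A *complete path* is a continuous map $\beta:[0,T)\to Z$, with $0<T\le\infty$ and $\beta(0)=0$, that has no limit point in $W$ as $t\to T$. Thus each of its finite limit points is stationary for the problem without the $L_1$ constraint.

Let $G=\partial g/\partial\beta$. At $\beta\in Z$, let $P=\{i:\beta_i\ne0\}$ and $E=\{i:|g_i|=\|g\|_\infty\}$, so that $P\subseteq E$. An *event* is a point with $P\ne E$. We consider two conditions.

- **(J)** At every point of $Z$, the submatrix $G_{AA}$ is nonsingular whenever $P\subseteq A\subseteq E$.
- **(R)** At every point of $Z$, the matrix $[\,G_{EP}\;\;g_E\,]$ has full row rank.

Condition (J) is the printed Jacobian hypothesis of LS, required only at stationary points. Their matrix (6) is, up to a missing factor 2, the Jacobian of $((HK+\lambda I)\alpha,\;g_A,\;\alpha^TK\alpha)$ in $(\alpha,\beta_A,\lambda)$. Eliminating $(\alpha,\lambda)$ leaves the Schur complement $G_{AA}$.

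Condition (R) is what their proof uses. Away from events it follows from (J). At the origin it says that $|E|=1$, the hypothesis of their Lemma 1. At other events it says that only one feature changes status and that the square system locating the event is nonsingular. LS invoke this for their system (8) and attribute it to (J), but Example 1 shows that it is a separate assumption.

### 2.2 Proof of Existence and Uniqueness

With $x_+=\max(x,0)$, define the $C^2$ functions

$$b(u)=\operatorname{sign}(u)\,(|u|-1)_+^3,\qquad s(u)=\frac{15}{8}\int_0^u(1-w^2)_+^2\,dw.$$

For $|u|<1$ we have $b=0$, $|s|<1$ and $s'>0$. For $|u|>1$ we have $s=\operatorname{sign}u$ and $b'>0$. Both derivatives vanish at $u=\pm1$. So $(b,s)$ runs once through the graph of the sign function, including its vertical segment, and $b+s$ is a homeomorphism of $\mathbb R$.

Apply $b$ and $s$ coordinatewise, and set

$$F(u,r)=g(b(u))-r\,s(u),\qquad b(u)\in\Omega,\quad r>0.\tag{5}$$

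A zero of $F$ corresponds to a pair $(\beta,r)$ with $\|g\|_\infty\le r$ and $g_i=r\operatorname{sign}\beta_i$ whenever $\beta_i\ne0$. The correspondence is a homeomorphism, given by $\beta=b(u)$ and $u=(b+s)^{-1}(\beta+g(\beta)/r)$. If $\beta\ne0$, then $r$ must equal $\|g\|_\infty$. Hence $F^{-1}(0)$ is the union of

- a copy $\tilde Z$ of $Z$, on which $r=\|g(\beta)\|_\infty$, and
- a ray $Q$, on which $\beta=0$ and $r\ge\|g(0)\|_\infty$.

The two parts meet only at the end point $z_0$ of the ray.

**Lemma 1** *Condition (R) holds if and only if $DF$ has rank $d$ at every zero of $F$.*

*Proof:* We have

$$DF=[\,G\operatorname{diag}b'(u)-r\operatorname{diag}s'(u),\;\;-s(u)\,].$$

Column $i$ is a nonzero multiple of $e_i$ if $|u_i|<1$, zero if $|u_i|=1$, and a positive multiple of column $i$ of $G$ if $|u_i|>1$. On $Q\setminus\{z_0\}$ all $|u_i|<1$, so the rank is $d$. On $\tilde Z$ the three cases are $i\notin E$, $i\in E\setminus P$ and $i\in P$, and $s(u)=g/r$. So the rank there is $d-|E|+\operatorname{rank}[\,G_{EP}\;\;g_E\,]$. $\square$

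The next lemma uses only that $g$ is $C^2$ on an open set $\Omega\ni0$, with $g(0)\ne0$.

**Lemma 2** *If $DF$ has rank $d$ at every zero of $F$, then there is a $C^2$ complete path that maps $[0,T)$ homeomorphically onto the connected component of $0$ in $Z$.*

*Proof:* Let $v_j$ be $(-1)^j$ times the determinant of $DF$ with column $j$ deleted. The vector field $v$ is $C^1$, satisfies $DF\,v=0$, and does not vanish on $F^{-1}(0)$. So the equation

$$\dot z=v(z),\qquad z=(u,r),\tag{6}$$

preserves $F^{-1}(0)$. By the implicit function theorem this set is locally an open arc. Solutions move along it with nonzero speed, so each is an open map into $F^{-1}(0)$. The orbits are therefore disjoint, connected and open, which makes them the components of $F^{-1}(0)$.

Let $z(t)$ be the maximal solution with $z(0)=z_0$. Its orbit $O$ contains the connected set $Q$, so it is unbounded and cannot be periodic. Thus $z$ is injective, and being open, it is a homeomorphism from an open interval onto $O$.

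The ray $Q$ is closed in $O$ and is a half-line with end point $z(0)$. It is therefore one half of the orbit, say $t\le0$ after reversing time if necessary. The other half, $0\le t<T$, is $O\cap\tilde Z$, which is connected, open and closed in $\tilde Z$. Hence $\beta(t)=b(u(t))$ maps $[0,T)$ homeomorphically onto the component of $0$ in $Z$. This component is closed in $W$, so $\beta(t)$ has no limit point in $W$ as $t\to T$. $\square$

The theorem of LS now follows.

**Theorem 1** *(a) Under (R), there is an injective complete path, unique up to reparametrization. It has a $C^2$ parametrization and covers the component of $0$ in $Z$.*

*(b) Suppose every $K_i(\beta)\to0$ as $\|\beta\|_1\to\infty$. Along any complete path, $\lambda\eta\to0$. If $\alpha$ is bounded along the path, then $\eta=\max_i|\partial L/\partial\beta_i|\to0$.*

*Proof:* (a) Lemmas 1 and 2 give the path and identify the component with $[0,T)$. Any other injective complete path becomes a continuous injection into $[0,T)$ starting at $0$. It is increasing, and completeness makes it onto.

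(b) Every sequence of times tending to $T$ has a subsequence along which $\beta$ converges or tends to infinity. In the first case the limit lies outside $W$, so $\eta$ and $\lambda\eta$ tend to $0$ by continuity. In the second case, (4) gives $\|\lambda\alpha\|\le\|y\|$, and both claims follow from

$$\lambda\eta\le\|y\|^2\max_i\|K_i\|,\qquad\eta\le\|y\|\,\|\alpha\|\max_i\|K_i\|.\qquad\square$$

The bound on $\alpha$ is automatic if the path is bounded. By (4), it is also automatic if $K$ has full rank uniformly, that is, $K\succeq mI$ for some $m>0$. The upper bounds $K\preceq MI$ and $K_i\preceq MI$ assumed by LS are not used.

At a finite limit point $p$, either $\lambda(p)=0$ and the data are fitted exactly, or $p\in\Omega$ and $g(p)=0$. In the latter case, if $G(p)$ is also nonsingular, the path converges to $p$. Indeed, $p$ is then an isolated zero of $\eta$, and a path that did not converge would have a limit point on every small sphere around $p$.

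### 2.3 Degenerate Events

Theorem 1 covers the situation treated in the proof of LS. Their printed hypothesis (J) also allows simultaneous and tangential events, which that proof does not address. We obtain existence in these cases by perturbing to a regular value and passing to the limit, a standard idea (Mas-Colell, 1974; Chow et al., 1978). A length bound ensures that the limit is a complete path.

**Theorem 2** *Under (J) alone, a complete path exists, and Theorem 1(b) applies to it.*

*Proof:* Sard's theorem states that almost every point of $\mathbb R^d$ is a regular value of a $C^2$ map from an open subset of $\mathbb R^{d+1}$ to $\mathbb R^d$. Choose regular values $c_k\to0$ of $F$ with $c_k\ne g(0)$. Lemma 2, applied to $g-c_k$, gives injective complete paths $\gamma_k$ for the corresponding sets $Z_k\subseteq W_k$.

Parametrize $\gamma_k$ by arc length. If its length is finite, let it rest thereafter at its end point, which lies outside $W_k$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a 1-Lipschitz map $\gamma:[0,\infty)\to\mathbb R^d$. Let $T$ be the first time $\gamma$ leaves $W$. For $t<T$ and large $k$, the point $\gamma_k(t)$ lies in $W_k$, hence in $Z_k$. Passing to the limit in (3) gives $\gamma(t)\in Z$. If $T<\infty$, we are done.

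Suppose $T=\infty$ and $\gamma$ has a limit point $p\in W$. Then $p\in Z$. Take a small open ball $B$ centered at $p$. For large $k$ we have $B\subseteq W_k$, and each $\beta\in B\cap Z_k$ has a support $A$ with

$$P(p)\subseteq A\subseteq E(p),\qquad g_A(\beta)\in(c_k)_A+\mathbb R\,g_A(p).$$

By (J) and the inverse function theorem, $g_A$ is bi-Lipschitz on $B\cap\mathbb R^A$ if $B$ is small enough. So $B\cap Z_k$ is covered by at most $2^d$ bi-Lipschitz preimages of line segments. Their total length has a bound $\ell$ independent of $k$.

Since $\gamma_k$ is injective and has unit speed while in $B$, it spends time at most $\ell$ there. By Fatou's lemma, so does $\gamma$. But a 1-Lipschitz path with limit point $p$ spends infinite time in $B$, a contradiction. $\square$

## 3 Tracing the Path

Under (R), the whole path solves the single initial value problem (6), with no change of equations at events. At an event for feature $k$, column $k$ of $DF$ vanishes, so $v$ is a nonzero multiple of $e_k$. Thus $u_k$ crosses $\pm1$ with nonzero speed, and events are isolated. The feature enters if $|u_k|$ is increasing and leaves if it is decreasing.

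Between events, $\dot\beta\ne0$. Otherwise $\dot u_P=0$, the rows of $DF\,v=0$ indexed by $P$ would give $\dot r=0$, and the other rows would give $v=0$. So the path is a piecewise smooth curve, and its parametrization pauses exactly at events.

## 4 Counterexamples

Both examples satisfy (J), have a unique first feature, and have $K$ bounded with $K_i\to0$. They therefore meet the printed hypotheses of LS.

**Example 1: without (R), the path can branch.** Let $n=d=2$, $C=1$, $\|y\|^2=e^4$ and $K=e^{f(\beta)}I$. By (4), $\Omega=\{f<4\}$, and $g=\nabla f$ there. With $S=\beta_1+\beta_2$ and a small $\epsilon>0$, take

$$f=4S-\tfrac12S^2-(-\beta_1)_+^4-(-\beta_2)_+^4+\epsilon\psi.$$

Here $\psi$ is smooth, has compact support in $\{S<3\}$, and equals $\frac12\beta_2^2-\beta_2(1-S)^2$ near the triangle $\Delta=\{\beta\ge0,\ S\le2\}$. Since $f\le\text{const}-\|\beta\|_1$ and $\nabla f$ grows polynomially, $K$ and $K_i$ tend to $0$.

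Every solution of (3) in $\Omega$ lies in $\Delta$. If $S<3$, both $g_i$ are positive, so $\beta\ge0$. If $S\ge3$, some $\beta_j>0$, so $\|g\|_\infty=g_j=4-S$. The other coordinate cannot then be negative, as its derivative would be larger. Thus $\beta\ge0$ and $S\le4$ in both cases, and $f<4$ forces $S\le2$.

On $\Delta$, the diagonal entries of $G$ are $-1+O(\epsilon)$, and

$$\det G=-\epsilon(1+2\epsilon\beta_2)-4\epsilon^2(1-S)^2<0,\qquad g_2-g_1=\epsilon\,(\beta_2-(1-S)^2).$$

So (J) holds, and feature 1 enters first. The path follows the axis $\beta_2=0$ to $(1,0)$. From there it can follow either the axis or the parabola $\beta_2=(1-S)^2$ until $f=4$. This gives two different injective complete paths.

**Example 2: without a bound on $\alpha$, $\eta$ need not tend to $0$.** Let $d=1$, $n=4$, $C=3$ and $\|y\|=1$. We first use a parameter $x\ge x_0$, with $x_0$ large. Call a function *negligible* if it and its first two derivatives decay faster than every power of $x$.

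Choose a smooth sawtooth $\sigma(x)\in[1,2]$ with $\sigma'\ge-2$, $\sigma'=O(x^4)$, $\sigma''=O(x^8)$, and $\sigma'(k)=k^4$ at integers $k$. Define small angles by $\sin a=1/x$ and $\sin\theta=\sqrt\sigma/x$. Take an orthonormal frame of $\mathbf 1^\perp$ with first vector $y$. Tilt it through $a$, and then twist it through $\theta$ about its first vector, so that $y$ has coordinates

$$(y_1,y_2,y_3)=(\cos a,\ \sin a\sin\theta,\ \sin a\cos\theta).$$

Let $K\mathbf 1=\mathbf 1$, and let $K$ have eigenvalues $1$, $2x^{-4}$, $\kappa$ in this frame.

We choose $\kappa$ so that $\lambda=\exp(-e^x)$. The first two terms of $\varphi$ each lie in $[0,1]$. With $\kappa=\lambda^2h$, the equation $\varphi=3$ becomes $h/(1+\lambda h)^2=q$, where $q>0$ is of order $x^2$ and $q'$, $q''$ are polynomially bounded. Inverting $w\mapsto w/(1+w)^2$ near $0$ gives a solution $h>0$ with the same properties. So $\kappa$ is negligible. The twist mixes only the two small eigenvalues, and hence

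$$\|K'\|=O(|a'|+x^{-5}+x^{-4}|\theta'|)=O(1/x).$$

By (4), the optimal loss $V=\|\lambda\alpha\|^2$ differs negligibly from $y_3^2=x^{-2}-x^{-4}\sigma$. Since $L$ is stationary in $(\alpha,\alpha_0,\lambda)$, we have $V'=-\lambda g$. Up to the derivative of a negligible function,

$$\lambda g=2x^{-3}-4x^{-5}\sigma+x^{-4}\sigma'.$$

So $\lambda g\ge x^{-3}$, its derivative is polynomially bounded, and it tends to $1$ along the integers. It follows that $(\log g)'=e^x+(\lambda g)'/(\lambda g)>0$.

Finally, substitute $x=x_0+\log(1+e^\beta)$. This multiplies $g$ by $dx/d\beta$, which increases from $0$ to $1$. Then $g>0$ and $G>0$ on all of $\mathbb R$, so (J) and (R) hold, and $dK/d\beta\to0$ at both ends. The path is $Z=[0,\infty)$, and $\limsup\eta\ge1$ along it.

This refutes the convergence asserted in the proof of LS. It does not refute the weaker statement $\liminf\eta=0$, which we leave undecided under the printed hypotheses alone.

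Such an example needs unbounded third derivatives. If every $\partial_i^3K$ is bounded, then $K_i\to0$ implies $\partial_i^2K\to0$ by Taylor's formula, and we can argue as in Glaeser (1963). Fix $N>0$ and put $\tau=-N\lambda\operatorname{sign}g_i$, which is bounded because (4) gives $\lambda\le\|y\|^2/(4C)$. As $\|\beta\|_1\to\infty$,

$$0\le\alpha^TK(\beta+\tau e_i)\alpha\le C-N\lambda|g_i|+N^2\|y\|^2\,o(1).$$

So $\limsup\eta\le C/N$ for every $N$. For kernels with bounded third derivatives, Theorem 1(b) therefore holds with no assumption on $\alpha$.

## 5 Conclusion

Under the rank condition used by LS, the feature selection path is half an orbit of a vector field, and the other half is a ray. Existence, uniqueness and termination follow from this description. Existence persists at degenerate events, although uniqueness can fail there. The construction uses only that $g$ is a $C^2$ map, so it also applies to other losses whenever eliminating the model parameters leaves such a map.

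## References

Bieker, K., Gebken, B., & Peitz, S. (2020). On the treatment of optimization problems with L1 penalty terms via multiobjective continuation. arXiv:2012.07483.

Bringmann, B., Cremers, D., Krahmer, F., & Möller, M. (2016). The homotopy method revisited: Computing solution paths of $\ell_1$-regularized problems. arXiv:1605.00071.

Chow, S.-N., Mallet-Paret, J., & Yorke, J. A. (1978). Finding zeroes of maps: Homotopy methods that are constructive with probability one. *Math. Comp.*, 32, 887–899.

Efron, B., Hastie, T., Johnstone, I., & Tibshirani, R. (2004). Least angle regression. *Ann. Stat.*, 32, 407–499.

Garcia, C. B., & Gould, F. J. (1978). A theorem on homotopy paths. *Math. Oper. Res.*, 3, 282–289.

Gebken, B., Bieker, K., & Peitz, S. (2021). On the structure of regularization paths for piecewise differentiable regularization terms. arXiv:2111.06775.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13(2), 203–210.

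Herings, P. J.-J., & Peeters, R. (2001). A differentiable homotopy to compute Nash equilibria of $n$-person games. *Economic Theory*, 18, 159–185.

Kojima, M., & Hirabayashi, R. (1984). Continuous deformation of nonlinear programs. *Math. Programming Study*, 21, 150–198.

Lemke, C. E. (1965). Bimatrix equilibrium points and mathematical programming. *Management Science*, 11, 681–689.

Li, F., & Sminchisescu, C. (2010). The feature selection path in kernel methods. *AISTATS 2010*, JMLR W&CP 9.

Mas-Colell, A. (1974). A note on a theorem of F. Browder. *Math. Programming*, 6, 229–233.

Osborne, M., Presnell, B., & Turlach, B. (2000). A new approach to variable selection in least squares problems. *IMA J. Numer. Anal.*, 20, 389–403.

Zangwill, W. I., & Garcia, C. B. (1981). *Pathways to solutions, fixed points, and equilibria*. Prentice-Hall.
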